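# Zero-shot diffusion for inverse problems with Gaussian priors: Exact minimax errors and query complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-shot methods solve linear inverse problems by calling the denoiser of a pretrained diffusion model. Known obstructions to this approach rely on multimodal priors or inexact scores. We determine its cost when neither is present: the prior is Gaussian, with covariance at most the identity, and the denoiser is exact at every noise level. Our first contribution is an exact error formula for inpainting with measurement noise $\sigma$. In high dimension, the minimax excess squared error per pixel after $T$ rounds of calls is $(\sqrt{1+\sigma^2}-\sigma)^{4T+2}$, over all adaptive randomized algorithms. Posterior sampling obeys the same exponential rate. Our second contribution is the query complexity of posterior sampling for every linear operator, up to logarithmic factors, in terms of its singular values. In particular, there are priors that can be sampled exactly with one call, but whose inpainting requires a number of calls linear in the dimension.

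## 1. Introduction

Pretrained diffusion models have become standard priors for linear inverse problems. A network is trained once to remove white noise, and the forward operator is only specified at inference time. The two are combined by projection (Kawar et al., 2022), guidance (Chung et al., 2023; Song et al., 2023), particle methods (Wu et al., 2023), splitting (Xu & Chi, 2024) or modified DDIM updates (Jiao et al., 2026). The cost of these *zero-shot* algorithms is measured by their number of network evaluations.

This raises a basic question: how many calls to the denoiser of the prior does it take to sample the posterior? Three effects could make this number large: (a) *multimodality* of the prior, (b) *score error*, and (c) the *mismatch* between the white noise used in training and the anisotropic information carried by the measurements.

The hardness results of Gupta et al. (2024) and Bruna & Han (2024) exploit (a). The query lower bounds of Xun & Price (2026) and Kou & Wang (2026), which concern unconditional sampling, allow (b). For log-concave priors, polynomial-time posterior samplers exist (Xun et al., 2025). A Gaussian prior can itself be sampled with polylogarithmically many exact calls (Liu, 2026; Becker et al., 2026). To our knowledge, it has remained open whether its posterior can be sampled as cheaply, that is, whether (c) alone has a price.

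We show that it does, and we compute this price. **For Gaussian priors with exact denoisers**, our contributions are the following.

- We give the exact high-dimensional minimax error of inpainting with a prescribed number of rounds of calls (Proposition 2).
- We prove the same exponential rate for posterior sampling in Wasserstein distance, and a corresponding lower bound in total variation (Proposition 3).
- We characterize the query complexity of posterior sampling for each forward operator, up to logarithmic factors (Proposition 4).

The lower bounds use no computational assumption. They apply to every class of priors that contains our Gaussians, such as the log-concave class.

**Plan of the paper:** Section 2 defines the algorithms under study. Section 3 treats inpainting and Section 4 treats arbitrary operators. Section 5 discusses the scope of the results. The proofs are in the appendices.

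## 2. Preliminaries: Zero-Shot Algorithms through Denoiser Calls

We observe
$$
y=Ax+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_k),
$$
where $A\in\mathbb R^{k\times d}$ and $\sigma>0$ are known, and $\xi$ is independent of $x$.

**Assumption 1 (Gaussian prior).** The signal follows $\mathcal N(0,\Sigma)$ for an unknown matrix $0\preceq\Sigma\preceq I$.

The posterior is then Gaussian, with covariance $C\preceq I$ and mean
$$
m=\Sigma A^\top(A\Sigma A^\top+\sigma^2I)^{-1}y .
$$
The denoiser of the prior at noise level $\tau>0$ is
$$
D_\tau v=\Sigma(\Sigma+\tau^2I)^{-1}v .
$$
Evaluating it is equivalent to evaluating the score $(D_\tau v-v)/\tau^2$. Since $D_\tau$ is linear and symmetric, a Jacobian-vector or vector-Jacobian product is also one call.

An *$(N,T)$-algorithm* receives $A$, $\sigma$, $y$ and a random seed. It makes at most $N$ calls $(\tau,v)\mapsto D_\tau v$, arranged in at most $T$ rounds, and returns $\hat x\in\mathbb R^d$. The calls of a round are arbitrary measurable functions of the inputs and of the answers from earlier rounds. Computation is unrestricted. Calls made before $y$ is read count towards $N$ but not towards $T$. We take $N\ge T\ge1$, and sequential algorithms correspond to $N=T$.

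The prior is easy to sample in this model. This follows from rational approximation of the square root (Hale et al., 2008; Liu, 2026). Appendix A proves the version we need.

**Proposition 1 (Sampling the prior).** *For $\delta,\lambda\in(0,1]$, there is a function $R(t)=\sum_l b_l\,t/(t+\tau_l^2)$ with $O(\log\frac2\delta\log\frac2{\delta\lambda})$ terms such that*
$$
|R(t)-\sqrt t|\le\delta\sqrt t\ \text{ on }[\lambda,1],\qquad |R(t)-\sqrt t|\le\sqrt t\ \text{ on }[0,1].
$$

Thus $R(\Sigma)z$ can be computed in one round, and the choice $\lambda=\delta^2$ gives $\|R(\Sigma)-\Sigma^{1/2}\|\le\delta$.

## 3. Exact Errors for Inpainting

In this section $AA^\top=I_k$ and $1\le k<d$. This covers inpainting and, after rescaling, super-resolution by block averaging and colorization. Let $Q=I-A^\top A$ be the projection on the missing part, and set
$$
n=\min(k,d-k),\qquad \rho=\big(\sqrt{1+\sigma^2}-\sigma\big)^2,\qquad \eta=\frac{2(T+1)(N+2)}{n}.
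$$

**The estimation error.** The mean squared error on the missing part is the sum of the Bayes error $\mathbb E|Q(x-m)|^2$ and the excess error $\mathbb E|Q(\hat x-m)|^2$. Define
$$
\mathcal E(N,T)=\inf_{(N,T)\text{-algorithms}}\ \sup_{0\preceq\Sigma\preceq I}\ \frac1n\,\mathbb E|Q(\hat x-m)|^2 .
$$

**Proposition 2 (Minimax error of zero-shot inpainting).** *For all $\sigma>0$ and $N\ge T\ge1$,*
$$
(1-\eta)\,\rho^{2T+1}\ \le\ \mathcal E(N,T)\ \le\ \rho^{2T+1}.
$$
*The lower bound holds even if $\Sigma$ is known to be an orthogonal projection.*

The proof is in Appendix B. Since $\rho^{2T+1}=\exp(-(4T+2)\operatorname{arsinh}\sigma)$, an excess error $\varepsilon^2$ takes about $\log(1/\varepsilon)/(2\sigma)$ rounds when $\sigma$ and $\eta$ are small. Parallel calls, such as those of a particle method, bring no asymptotic gain while $NT=o(n)$.

The two bounds are close at ordinary image sizes. If half of a $256\times256$ color image is missing, $\sigma=0.01$ and $N=T=20$, they give $0.436\le\mathcal E\le0.441$.

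**Remark.** When $\Sigma$ is a projection and $z\sim\mathcal N(0,I)$, the single call $(1+\tau^2)D_\tau z$ samples the prior exactly. Moreover, applying the lower bound to $\hat x=0$ shows that the Bayes error of our hard priors is at most $n\big(1-(1-\eta)\rho^{2T+1}\big)$. Hence, when $\sigma T\to0$ and $\eta\to0$, the data determine the missing part up to squared error $o(n)$, yet every algorithm has worst-case error at least $(1-o(1))n$.

**The sampling error.** Let $W_2$ be the 2-Wasserstein distance and define
$$
\mathcal W(N,T)=\inf_{(N,T)\text{-algorithms}}\ \sup_{0\preceq\Sigma\preceq I}\Big(\frac1n\,\mathbb E\,W_2^2\big(\mathrm{Law}(Q\hat x\mid y),\mathrm{Law}(Qx\mid y)\big)\Big)^{1/2}.
$$

**Proposition 3 (Errors of zero-shot posterior sampling).**

1. *We have $\mathcal W(N,T)\ge\rho^{T+1/2}-3\sqrt\eta$.*
2. *For $\sigma,\delta\in(0,1]$, there is $N_\delta=O(\log^2\frac{2}{\sigma\delta})$ such that*
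$$
\mathcal W(T+N_\delta,\,T+1)\le\sqrt2\,\rho^{T+1/2}+\delta\sqrt{d/n}.
$$
3. *For every $(N,T)$-algorithm, there is a projection $\Sigma$ such that*
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid y),\mathrm{Law}(x\mid y)\big)\ge1-65\,\eta\,\rho^{-(2T+1)} .
$$

The proof is also in Appendix B. For comparison, suppose that the denoiser of the *posterior* is available, as in the training scheme of Mammadov et al. (2026). Proposition 1 then gives Wasserstein error $O(\delta\sqrt d)$ with $O(\log^2\frac2\delta)$ calls, for every $\sigma$. The factor $1/\sigma$ is therefore a cost specific to zero-shot conditioning.

**Links with related work.** Pierret & Galerne (2025) compute the errors of particular guided samplers for Gaussian priors. Our bounds concern all algorithms.

The optimality of Chebyshev methods for linear equations goes back to Nemirovsky (1992). Chewi et al. (2024) prove lower bounds for Gaussian sampling from gradients, by reducing adaptive algorithms to block Krylov methods. These results do not apply directly here, because a denoiser provides resolvents, which can be exponentially more useful than matrix-vector products (Liu, 2026). Woodworth & Srebro (2016) do allow proximal oracles, and obtain a square-root dependence on the condition number for minimizing a sum of unknown functions. We consider a prescribed known operator and data drawn from the model, and we obtain exact constants and bounds for sampling.

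Our proof adapts the rotation argument behind the Krylov reductions to a pair of subspaces in the normal form of Halmos (1969). The extremal polynomial is of classical Bernstein–Szegő type (Akhiezer, 1956).

## 4. Query Complexity for Arbitrary Operators

Let $A$ now be arbitrary and $d\ge2$. Put $M=A^\top A/\sigma^2$, and let $\mu_1\ge\dots\ge\mu_d\ge1$ be the eigenvalues of $I+M$. Define
$$
\mathcal K=\min_{0\le j\le d/2}\Big\{j+\sqrt{\mu_{j+1}/\mu_{d-j}}\Big\},
$$
where $j$ is an integer. This quantity charges $j$ for removing $j$ eigenvalues at each end of the spectrum, and then charges the square root of the remaining condition number.

Accuracy in total variation is sensitive to very small eigenvalues of $\Sigma$. We therefore fix $0<\lambda\le1/\mu_1$ and consider all $\Sigma$ with spectrum in $\{0\}\cup[\lambda,1]$. Let $N_\varepsilon$ be the smallest number of calls with which one algorithm achieves
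$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid y),\mathrm{Law}(x\mid y)\big)\le\varepsilon
$$
for all these priors.

**Proposition 4 (Query complexity of posterior sampling).** *Let $\varepsilon\in(0,1)$ and $\Lambda=\log\frac{2d}{\lambda\varepsilon}$. For every $A$ and $\sigma$,*
$$
c_\varepsilon\mathcal K-1\ \le\ N_\varepsilon\ \le\ \min_{0\le j\le d/2}\Big\{2j+c\,\Lambda\sqrt{\mu_{j+1}/\mu_{d-j}}\Big\}+c\,\Lambda^2,
$$
*where $c$ is universal and $c_\varepsilon>0$ depends only on $\varepsilon$. In particular, $N_\varepsilon=O(\mathcal K\Lambda+\Lambda^2)$. The lower bound holds even if $\Sigma$ is a known multiple of an unknown projection.*

The proof is in Appendix C. The lower bound uses a different argument from that of Section 3, so that it can reach a number of calls linear in $d$. For a prior carried by a random subspace, the distance between two posterior samples reveals how many of its dimensions escape the measurements. Extracting this information from the denoiser takes many calls.

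**Influence of the operator.** The following values follow from the definition of $\mathcal K$, for $\sigma\le1$.

| Operator | Order of $\mathcal K$ |
|---|---|
| Denoising, $A=I$ | $1$ |
| Inpainting, or any $k<d$ orthonormal rows | $\min(k,\ d-k,\ 1/\sigma)$ |
| Blur with singular values $\asymp i^{-s}$, fixed $s>0$, $d\ge\sigma^{-1/s}$ | $\sigma^{-1/(1+s)}$ |

**Sharpness of the logarithm.** For inpainting, we obtain the complexity up to constants in two regimes. Suppose that $n$ is large and $d/\lambda\le n^{O(1)}$.

If $1/\sigma\ge n$, Proposition 4 gives $N_{1/2}=\Theta(n)$.

If $\log n\le1/\sigma\le n^{1/3}$, then $N_{1/2}=\Theta(\sigma^{-1}\log n)$. The upper bound is Proposition 4 with $j=0$. For the lower bound, Proposition 3(3) with $T=N$ forces
$$
(4N+2)\sigma\ge\log\frac{n}{260(N+1)(N+2)},
$$
and the right side is at least $(\frac13-o(1))\log n$ when $N\le\sigma^{-1}\log n$.

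## 5. Discussion and Limitations

Our upper bounds are proved only for Gaussian priors and exact arithmetic. We do not claim that $\mathcal K$ describes the complexity for all log-concave priors. The formula of Proposition 2 is asymptotically exact, while the Wasserstein bounds differ by a factor $\sqrt2$ and by the cost of one prior sample.

The lower bounds are worst-case statements. Known structure can defeat them: a stationary Gaussian prior on a periodic grid, for example, is identified by one call.

Singularity of the prior, however, is not what causes the difficulty. For $\Sigma=(1-\delta)\Pi+\delta I$ with $\Pi$ a projection, a call is still equivalent to a product with $\Pi$. Rescaling the observations then gives the lower bound of Proposition 2, multiplied by $1-\delta$ and with $\sigma^2$ replaced by $(\sigma^2+\delta)/(1-\delta)$.

## 6. Conclusion

Zero-shot conditioning has a polynomial cost even for Gaussian priors with perfect scores. For inpainting, the optimal excess error after $T$ rounds is asymptotically $(\sqrt{1+\sigma^2}-\sigma)^{4T+2}$. For a general operator, the cost of posterior sampling is $\mathcal K$ up to logarithmic factors. Improving on these bounds requires more information about the prior, or a denoiser trained on more than white noise.

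## A. Proof of Proposition 1

Let $h=\pi^2/\log(16/\delta)$ and $L=\lceil h^{-1}\log(4/(\delta\sqrt\lambda))\rceil$. Writing $t=e^{2u}$, set
$$
R(t)=\frac{2h}\pi\sum_{|l|\le L}\frac{e^{lh}\,t}{t+e^{2lh}}=\sqrt t\;\frac h\pi\sum_{|l|\le L}\operatorname{sech}(lh-u).
$$
Poisson summation gives
$$
\frac h\pi\sum_{l\in\mathbb Z}\operatorname{sech}(lh-u)=1+2\sum_{i\ge1}\operatorname{sech}(\pi^2i/h)\cos(2\pi iu/h).
$$
This differs from $1$ by at most $4\sum_{i\ge1}(\delta/16)^i\le\delta/2$. Hence $0\le R(t)\le2\sqrt t$ for all $t\ge0$, which is the second claim. For $t\in[\lambda,1]$, the terms with $|l|>L$ contribute at most $\frac4\pi\lambda^{-1/2}e^{-Lh}\le\delta/2$, which gives the first. ∎

## B. Proofs of Section 3

### B.1. An extremal polynomial

Let $w(t)=t(1-t)/(t+\sigma^2)$, so that $0\le w\le1$ on $[0,1]$.

**Lemma 1.** *There is a polynomial $r$ of degree $T$ with $r(-\sigma^2)=1$ and $wr^2\le\rho^{2T+1}$ on $[0,1]$. Moreover, there are $0<t_0<\dots<t_T<1$ with*
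$$
\sqrt{w(t_j)}\,r(t_j)=(-1)^j\rho^{T+1/2}.
$$

*Proof.* Let $U_l$ be the Chebyshev polynomials of the second kind, and set
$$
r(t)=\rho^T\big[U_T(1-2t)-\rho\,U_{T-1}(1-2t)\big].
$$
Since $\rho+\rho^{-1}=2+4\sigma^2$, we have $U_l(1+2\sigma^2)=(\rho^{-l-1}-\rho^{l+1})/(\rho^{-1}-\rho)$. This gives $r(-\sigma^2)=1$.

For $t=(1-\cos\varphi)/2$ with $\varphi\in[0,\pi]$, we have $|1-\rho e^{-i\varphi}|^2=4\rho(t+\sigma^2)$ and $\sqrt{t(1-t)}=\frac12\sin\varphi$. Therefore
$$
\sqrt{w(t)}\,r(t)=\rho^{T+1/2}\,\frac{\sin((T+1)\varphi)-\rho\sin(T\varphi)}{|1-\rho e^{-i\varphi}|}=\rho^{T+1/2}\sin\psi(\varphi),
$$
where $\psi(\varphi)=(T+1)\varphi+\arg(1-\rho e^{-i\varphi})$. The function $\psi$ is continuous and goes from $0$ to $(T+1)\pi$. Its first hitting points of the values $(j+\frac12)\pi$ define the $t_j$. ∎

### B.2. Propositions 2 and 3: Upper bounds

**Estimation.** Let $\Gamma=A\Sigma A^\top$ and $p(t)=(1-r(t))/(t+\sigma^2)$, a polynomial of degree $T-1$. Set
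$$
K=Q\Sigma A^\top p(\Gamma),\qquad K_*=Q\Sigma A^\top(\Gamma+\sigma^2I)^{-1}.
$$
Then $Qm=K_*y$, and computing $\hat x=Ky$ takes $T$ products with $\Sigma$. Since $y\sim\mathcal N(0,\Gamma+\sigma^2I)$,
$$
\mathbb E|(K-K_*)y|^2=\|Z\|_F^2,\qquad Z=Q\Sigma A^\top r(\Gamma)(\Gamma+\sigma^2I)^{-1/2}.
$$
Because $\Sigma^2\preceq\Sigma$,
$$
A\Sigma Q\Sigma A^\top=A\Sigma^2A^\top-\Gamma^2\preceq\Gamma-\Gamma^2. \tag{1}
$$
Thus $Z^\top Z\preceq w(\Gamma)r(\Gamma)^2\preceq\rho^{2T+1}I$. The rank of $Z$ is at most $n$, so $\|Z\|_F^2\le n\rho^{2T+1}$.

To use denoiser calls, replace each product with $\Sigma$ by one with $\tau^2D_\tau$. We have $\|\tau^2D_\tau-\Sigma\|\le\tau^{-2}$, and $K$ depends polynomially on $\Sigma$. The additional error therefore vanishes uniformly in $\Sigma$ as $\tau\to\infty$. Taking the infimum over algorithms gives $\mathcal E(N,T)\le\rho^{2T+1}$.

**Sampling.** We use conditioning by kriging (Journel & Huijbregts, 1978). Let $z,\xi'$ be fresh standard Gaussian vectors and $x'=\Sigma^{1/2}z$. Given $y$, the vector
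$$
Qx'+K_*(y-Ax'-\sigma\xi')
$$
has the posterior law of $Qx$. The algorithm replaces $K_*$ by $K$. It also replaces $x'$ by $\tilde x'=R(\Sigma)z$, computed in the first round with $\|R(\Sigma)-\Sigma^{1/2}\|\le\sigma\delta/3$. The difference between the two vectors is
$$
(K-K_*)(y-Ax'-\sigma\xi')+(Q-KA)(\tilde x'-x').
$$
The covariance of $y-Ax'-\sigma\xi'$ is $2(\Gamma+\sigma^2I)$, so the first term has second moment at most $2n\rho^{2T+1}$. By (1),
$$
\|K\|^2\le\sup_{t\in[0,1]}\frac{w(t)(1-r(t))^2}{t+\sigma^2}\le\frac4{\sigma^2}.
$$
The second term therefore has second moment at most $\delta^2d$. Minkowski's inequality and the same limit $\tau\to\infty$ prove Proposition 3(2). ∎

### B.3. The hard priors

Assume $\eta<1$, since otherwise the lower bounds are trivial. Put $n'=(1-\eta)n$, $F=2N+1$ and $a=\rho^{-(T+1/2)}$.

Lagrange interpolation at the nodes of Lemma 1 gives, for every polynomial $q$ of degree at most $T$,
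$$
q(-\sigma^2)=\sum_{j=0}^T\ell_j\,q(t_j),\qquad \ell_j=\prod_{i\ne j}\frac{t_i+\sigma^2}{t_i-t_j}. \tag{2}
$$
The sign of $\ell_j$ is $(-1)^j$. Set $a_j=|\ell_j|/\sqrt{w(t_j)}$. Taking $q=r$ in (2) shows that $\sum_ja_j=a$. Since $n-n'=(T+1)(F+3)$, we can choose integers $n_j$ with
$$
\sum_jn_j=n,\qquad n_j-F-2\ge n'a_j/a. \tag{3}
$$

Decompose $\mathbb R^n=\bigoplus_jH_j$ orthogonally, with $\dim H_j=n_j$. Let $\Theta$ be multiplication by $t_j$ on $H_j$, and let $B=(\Theta(I-\Theta))^{1/2}$. Fix $n$-dimensional subspaces $U\subset\operatorname{range}A^\top$ and $V\subset\ker A$, and identify each with $\mathbb R^n$. On $U\oplus V$, define the projections
$$
\Pi_0=\begin{pmatrix}\Theta&B\\B&I-\Theta\end{pmatrix},\qquad \Sigma=O^\top\Pi_0O,\qquad O=O_U\oplus O_V,
$$
where $O_U,O_V$ are independent Haar orthogonal matrices. Extend $\Sigma$ by zero on $(U\oplus V)^\perp$.

Each call returns $\Sigma v/(1+\tau^2)$. The measurements outside $U$ are independent noise, which we include in the seed. The measurements in $U$ can be written $O_U^\top\bar y$, where $\bar y\sim\mathcal N(0,\Theta+\sigma^2I)$ is independent of $O$. The missing part of the posterior mean lies in $V$ and satisfies
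$$
O_Vm_V=B(\Theta+\sigma^2I)^{-1}\bar y. \tag{4}
$$
In the rest of this appendix, expectations include the average over $O$.

**Lemma 2.** *For every $(N,T)$-algorithm there are random vectors $\zeta,\zeta'\in V$, on a possibly enlarged probability space, such that $\zeta$ is a function of $(O,y)$ and*
$$
\langle m,\zeta\rangle=\langle m,\zeta'\rangle=1,\qquad\langle\hat x,\zeta'\rangle=0,
$$
$$
\mathbb E|\zeta|^2\le\mathbb E|\zeta'|^2\le\frac{a^2}{n'},\qquad \mathbb E|\zeta-\zeta'|^2\le\frac{\eta n\,a^2}{n'^2}.
$$

*Proof.* **Step 1: sampling the rotations on demand.** Suppose that adaptive products with a Haar matrix $O_*$ and its transpose have determined $O_*$ on a subspace $\mathcal D$, with image $\mathcal R$. By invariance of the Haar measure and induction on the number of products, its restriction to $\mathcal D^\perp$ is conditionally a uniform isometry onto $\mathcal R^\perp$. We may therefore generate $O_*$ as follows.

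- For a *forward* product $O_*v$ with $v\notin\mathcal D$, draw a fresh standard Gaussian vector $g$. Map the normalized projection of $v$ on $\mathcal D^\perp$ to the normalized projection of $g$ on $\mathcal R^\perp$. Then $\mathcal R$ becomes $\mathcal R+\operatorname{span}(g)$.
- For a *backward* product $O_*^\top u$, proceed symmetrically, with Gaussian vectors from a separate list. Then $\mathcal R$ becomes $\mathcal R+\operatorname{span}(u)$.

At the end, we complete $O_*$ by a uniform isometry.

Generate $O_U$ and $O_V$ in this way. Reading $y$ is a backward product on $\bar y$. In each round, we first do all the forward products, then apply $\Pi_0$, and then do all the backward products. Finally, we do the forward product $O_V\hat x_V$.

There are at most $F$ forward products. Their Gaussian vectors $g_1,\dots,g_F\in\mathbb R^n$ can be drawn in advance, independently of $\bar y$.

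**Step 2: the form of the output.** Let $G_j$ be the span of the components of $g_1,\dots,g_F$ in $H_j$. It has dimension $F$ almost surely. The space $G=\bigoplus_jG_j$ contains every $g_i$ and is invariant under $\Theta$ and $B$. Before $y$ is read, both images $\mathcal R_U$ and $\mathcal R_V$ are therefore contained in $G$.

Let $\mathcal P_s$ denote the polynomials of degree at most $s$, with $\mathcal P_{-1}=\{0\}$. We claim that, after reading $y$ and completing $s$ rounds,
$$
\mathcal R_U\subset G+\mathcal P_s(\Theta)\bar y,\qquad \mathcal R_V\subset G+B\,\mathcal P_{s-1}(\Theta)\bar y .
$$
This holds for $s=0$, and forward products only add vectors of $G$. The backward products of the next round add $\Theta u+Bv$ to $\mathcal R_U$ and $Bu+(I-\Theta)v$ to $\mathcal R_V$, where $u$ and $v$ belong to the two right-hand sides above. Since $B^2=\Theta(I-\Theta)$, the claim follows for $s+1$. Consequently,
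$$
O_V\hat x_V\in G+B\,\mathcal P_{T-1}(\Theta)\bar y. \tag{5}
$$

**Step 3: the test vectors.** Let $y_j$ be the component of $\bar y$ in $H_j$, and let $y_j'$ be its projection on $H_j\cap G_j^\perp$. Set
$$
c_j=\frac{\ell_j(t_j+\sigma^2)}{\sqrt{t_j(1-t_j)}},\qquad O_V\zeta=\sum_jc_j\frac{y_j}{|y_j|^2},\qquad O_V\zeta'=\sum_jc_j\frac{y'_j}{|y'_j|^2}.
$$
By (4) and (2), both vectors have inner product $\sum_j\ell_j=1$ with $m$. The vector $O_V\zeta'$ is orthogonal to $G$. For $q\in\mathcal P_{T-1}$, (2) also gives
$$
\langle Bq(\Theta)\bar y,O_V\zeta'\rangle=\sum_j\ell_j(t_j+\sigma^2)q(t_j)=0.
$$
Hence $\langle\hat x,\zeta'\rangle=0$ by (5).

Since $G$ is independent of $\bar y$, the variables $|y_j|^2/(t_j+\sigma^2)$ and $|y'_j|^2/(t_j+\sigma^2)$ are chi-squared, with $n_j$ and $n_j-F$ degrees of freedom. We have $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$ and $c_j^2/(t_j+\sigma^2)=a_j^2$. By (3),
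$$
\mathbb E|\zeta|^2=\sum_j\frac{a_j^2}{n_j-2}\le\sum_j\frac{a_j^2}{n_j-F-2}=\mathbb E|\zeta'|^2\le\frac{a^2}{n'}.
$$
Finally, $\langle\zeta,\zeta'\rangle=|\zeta|^2$, so $|\zeta-\zeta'|^2=|\zeta'|^2-|\zeta|^2$. Therefore
$$
\mathbb E|\zeta-\zeta'|^2=\sum_j\frac{F\,a_j^2}{(n_j-F-2)(n_j-2)}\le\frac{(T+1)F\,a^2}{n'^2}\le\frac{\eta n\,a^2}{n'^2}.\qquad∎
$$

### B.4. Propositions 2 and 3: Lower bounds

It suffices to bound the errors averaged over $O$.

**Estimation.** Lemma 2 gives $\langle m-\hat x,\zeta'\rangle=1$. By Cauchy–Schwarz,
$$
\mathbb E|Q(\hat x-m)|^2\ge n'/a^2=(1-\eta)\,n\,\rho^{2T+1}.
$$

**Wasserstein distance.** Let $\omega$ be the worst-case error of the algorithm, normalized as in $\mathcal W$. We may assume $\omega\le1$ and $\eta\le1/9$. Since $\mathbb E|x_V|^2\le n$, the triangle inequality gives $\mathbb E|\hat x_V|^2\le4n$.

The distance between the means of two laws is at most their $W_2$ distance, and $\zeta$ depends only on $(O,y)$. Conditioning on $(O,y)$ in the first term below, we obtain
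$$
1=\mathbb E\langle m-\hat x,\zeta\rangle+\mathbb E\langle\hat x,\zeta-\zeta'\rangle\le\omega\sqrt n\,\frac a{\sqrt{n'}}+2\sqrt n\,\frac{a\sqrt{\eta n}}{n'}.
$$
Thus
$$
\omega\ge\sqrt{1-\eta}\,\rho^{T+1/2}-2\sqrt{\eta/(1-\eta)}\ge\rho^{T+1/2}-3\sqrt\eta .
$$

**Total variation.** We may assume $\eta\le1/2$. Given $(O,y)$, consider the set
$$
E=\{v\in\mathbb R^d:\ \langle v,\zeta\rangle\ge\tfrac12,\ |v_V|\le2\sqrt n\}.
$$
The prior and posterior covariances are at most $I$, so Chebyshev's inequality gives
$$
\mathbb P(x\notin E)\le4\,\mathbb E|\zeta|^2+\mathbb P(\chi_n^2>4n)\le\frac{8a^2+1}{n}\le\eta a^2 .
$$
The last step uses $a\ge1$ and $\eta n\ge12$.

If $\hat x\in E$, then $\frac12\le\langle\hat x,\zeta-\zeta'\rangle\le2\sqrt n\,|\zeta-\zeta'|$. Hence
$$
\mathbb P(\hat x\in E)\le16n\,\mathbb E|\zeta-\zeta'|^2\le64\eta a^2 .
$$
The expected total variation distance is therefore at least $1-65\eta a^2$. ∎

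## C. Proofs of Section 4

### C.1. Proposition 4: Upper bound

Let $S=\operatorname{range}\Sigma$. For $X\succeq0$, let $H(X)$ be the operator on $S$ given by $\Sigma^{-1}$ plus the compression of $X$ to $S$. Let $C(X)$ be its inverse, extended by zero on $S^\perp$. Then
$$
C=C(M),\qquad m=CA^\top y/\sigma^2,\qquad C(aI)=a^{-1}D_{1/\sqrt a}\quad(a>0).
$$
Fix $0\le j\le d/2$, and set
$$
a=\mu_{d-j},\qquad \kappa=\max(1,\mu_{j+1}/a),\qquad \delta=\frac{\varepsilon}{3\mu_1^{3/2}\sqrt d}.
$$

**Step 1: a preconditioner.** Obtain $M'$ from $I+M$ by replacing the eigenvalues $\mu_{j+1},\dots,\mu_{d-j}$ with $a$. Let $J=C(M')$ and $J_0=C(aI)$. The resolvent identity gives
$$
\big(I+J_0(M'-aI)\big)J=J_0 .
$$
The matrix in parentheses is invertible, because any vector in its kernel lies in $S$ and is annihilated by $H(M')$. It is known after $2j$ calls, since $M'-aI$ has rank at most $2j$. Each product with $J$ then costs one call.

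**Step 2: products with $C$.** We have $M'\preceq I+M$, $M\preceq\kappa M'$ and $\Sigma^{-1}\succeq I$ on $S$. Therefore
$$
\tfrac12H(M')\preceq H(M)\preceq\kappa H(M').
$$
On $S$, the operator $Y=JH(M)=I+J(M-M')$ thus has spectrum in $[\frac12,\kappa]$. It is self-adjoint for the inner product defined by $H=H(M)$.

Chebyshev approximation gives a polynomial $q$ of degree $O(\sqrt\kappa\log(2/\delta))$ with $|1-tq(t)|\le\delta$ on $[\frac12,\kappa]$. Set $\hat C=q(Y)J=q(Y)YC$. For every vector $b$,
$$
|(\hat C-C)b|\le|(\hat C-C)b|_H\le\delta|Cb|_H\le\delta|b|.
$$
A product with $\hat C$ costs $O(\sqrt\kappa\,\Lambda)$ calls.

**Step 3: an approximate sample.** Take $R$ from Proposition 1 with parameters $\delta$ and $\lambda/2$. For fresh standard Gaussian vectors $z,\xi'$, put $x'=\Sigma^{1/2}z$ and $b=A^\top(y-Ax'-\sigma\xi')/\sigma^2$. Given $y$, the vector $x^*=x'+Cb$ follows the posterior.

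Let $\tilde x$ be the same expression with $R(\Sigma)z$ in place of $x'$ and $\hat C$ in place of $C$. Then
$$
\tilde x-x^*=(I-\hat CM)\big(R(\Sigma)-\Sigma^{1/2}\big)z+(\hat C-C)b .
$$
We have $\|I-\hat CM\|\le2\mu_1$ and $\mathbb E|b|^2=2\operatorname{tr}(M\Sigma M+M)\le2d\mu_1^2$. Hence
$$
\mathbb E|\tilde x-x^*|\le4\mu_1\delta\sqrt d .
$$

**Step 4: accuracy in total variation.** We use one step of Gaussian data augmentation (Geman & Yang, 1995). Let $L=\mu_1I-M$ and $C_0=C(\mu_1I)$. With fresh standard Gaussian vectors $\xi'',z'$, the algorithm returns
$$
\hat x=C_0\big(A^\top y/\sigma^2+L^{1/2}y''\big)+R(C_0)z',\qquad y''=L^{1/2}\tilde x+\xi''.
$$
This takes $O(\Lambda^2)$ calls, because
$$
C_0(C_0+\tau^2I)^{-1}=\frac{D_{\tau'}}{1+\mu_1\tau^2},\qquad \tau'^2=\frac{\tau^2}{1+\mu_1\tau^2}.
$$

With $x^*$ in place of $\tilde x$ and $C_0^{1/2}$ in place of $R(C_0)$, this step would resample $x^*$ from its conditional law given $(y,y'')$. The output would then follow the posterior exactly. It remains to bound the effect of the two substitutions.

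Using $\tilde x$ changes the law of $y''$ given $y$ by an expected total variation of at most
$$
\tfrac12\sqrt{\mu_1}\,\mathbb E|\tilde x-x^*|\le2\mu_1^{3/2}\delta\sqrt d .
$$
The nonzero eigenvalues of $C_0$ lie in $[\lambda/2,1]$, so $R(C_0)$ has relative error at most $\delta\le1/3$ in each of these directions. The Kullback–Leibler divergence between the laws of $R(C_0)z'$ and $C_0^{1/2}z'$ is therefore at most $2d\delta^2$. By Pinsker's inequality, their total variation distance is at most $\delta\sqrt d$.

The total error is at most $\varepsilon$, and the total cost is $2j+O(\sqrt\kappa\Lambda+\Lambda^2)$. ∎

### C.2. Proposition 4: Lower bound

The next lemma uses the conditioning technique for rotation-invariant matrices found in Sun et al. (2019) and Braverman et al. (2020). Deducing a sampling lower bound from the difficulty of estimating a trace follows Chewi et al. (2024).

**Lemma 3.** *Let $q,r\le n/4$ be positive integers. Consider an algorithm that makes $q$ adaptive products with a uniformly random projection $\Pi$ of $\mathbb R^{2n}$. The laws of its output when $\Pi$ has rank $n$ and when it has rank $n+r$ are at total variation distance at most $r\sqrt{q/n}$.*

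*Proof.* Fix the seed. The span of the previous queries and answers is invariant under $\Pi$, and $\Pi$ is known on it. We may therefore assume that each new query is a unit vector $e$ orthogonal to this span.

Suppose that the rank is $n+r$. We claim that after $i$ queries the span has dimension $2i$, and that $\Pi$ is conditionally uniform of rank $n+r-i$ on its orthogonal complement. If this holds for $i$, the next answer is
$$
\Pi e=\beta_ie+\sqrt{\beta_i(1-\beta_i)}\,e',\qquad \beta_i\sim\mathrm{Beta}\big(\alpha_i+\tfrac r2,\ \alpha_i-\tfrac r2\big),\qquad\alpha_i=\tfrac{n-i}2 .
$$
Here $e'$ is independent of $\beta_i$ and uniform among the unit vectors orthogonal to the span and to $e$. The plane spanned by $e,e'$ is invariant, and $\Pi$ has rank one on it. The conditional law of $\Pi$ on the new complement is invariant under rotations, hence uniform. This proves the claim. The same description holds for rank $n$, with $r=0$.

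Only the laws of the $\beta_i$ depend on $r$. Under $\mathrm{Beta}(\alpha_i,\alpha_i)$ we have $\mathbb E\log\beta_i=\mathbb E\log(1-\beta_i)$. By the chain rule, the Kullback–Leibler divergence of the rank-$n$ transcript from the rank-$(n+r)$ transcript is
$$
\sum_{i<q}\Big[\log\Gamma(\alpha_i+\tfrac r2)+\log\Gamma(\alpha_i-\tfrac r2)-2\log\Gamma(\alpha_i)\Big]\le\frac{2qr^2}n .
$$
We used $\alpha_i-r/2\ge n/4\ge1$ and $(\log\Gamma)''(u)\le2/u$ for $u\ge1$. Pinsker's inequality completes the proof. ∎

**Step 1: the priors.** In this proof, let $n$ be the largest integer in $[1,d/2]$ such that $\mu_n/\mu_{d-n+1}\ge n^2$. Taking $j=n$ in the definition of $\mathcal K$ shows that $\mathcal K\le2n+1$.

Let $U$ and $V$ be spanned by the first $n$ and the last $n$ eigenvectors of $I+M$, and let $a=\mu_{d-n+1}$. Then
$$
I+M/a\succeq n^2I\ \text{ on }U,\qquad I\preceq I+M/a\preceq2I\ \text{ on }V. \tag{6}
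$$
Take $\Sigma=\Pi/a$, where $\Pi$ projects on a uniformly random subspace $S\subset U\oplus V$ of dimension $n+r$. This prior is admissible, since $\lambda\le1/a\le1$. On $S$, the matrix $aC$ is the inverse of the compression of $I+M/a$.

**Step 2: the posterior variance measures $r$.** Let $2\le r\le n/4$. Since $\dim(S\cap V)\ge r$, (6) and the min-max principle give
$$
\operatorname{tr}(aC)\ge r/2. \tag{7}
$$

For the reverse bound, let $P_U$ be the projection on $U$ and let $X$ be the compression of $\Pi$ to $U$. The compression of $P_U$ to $S$ has the $n$ eigenvalues of $X$, together with $r$ zeros. By (6), $I+M/a\succeq I+(n^2-1)P_U$. Since $1+(n^2-1)t\ge n^2t$ on $[0,1]$,
$$
\operatorname{tr}(aC)\le r+n^{-2}\operatorname{tr}X^{-1}.
$$

To compute the expectation, we may instead fix $S$ and let $U$ be the column span of a standard Gaussian $2n\times n$ matrix. Split this matrix into blocks $G_1,G_2$ with $n+r$ and $n-r$ rows. The inverse Wishart mean $\mathbb E(G_1^\top G_1)^{-1}=I/(r-1)$ gives
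$$
\mathbb E\operatorname{tr}X^{-1}=n+\mathbb E\operatorname{tr}\big[(G_1^\top G_1)^{-1}G_2^\top G_2\big]=\frac{n(n-1)}{r-1}.
$$
Consequently,
$$
\mathbb E\operatorname{tr}(aC)\le2r. \tag{8}
$$

Let $x_1,x_2$ be independent posterior samples for the same $y$, and let $Z=a|x_1-x_2|^2/2$. Given $\Pi$, the mean of $Z$ is $\operatorname{tr}(aC)$. Its variance is at most $2\operatorname{tr}(aC)$, since $aC\preceq I$. Set
$$
\gamma=(1-\varepsilon)^2/4,\qquad I_r=[r/4,\ 2r/\gamma].
$$
For $r\ge16/\gamma$, Chebyshev's inequality with (7) and Markov's inequality with (8) give
$$
\mathbb P(Z\notin I_r)\le16/r+\gamma\le2\gamma. \tag{9}
$$

**Step 3: a sampler gives a rank test.** Suppose that a sampler with $N$ calls has error at most $\varepsilon$. One product with $\Pi$ generates $x$, and hence $y$. Run the sampler twice on this $y$ with independent seeds, and compute $\hat Z=a|\hat x_1-\hat x_2|^2/2$. Since $D_\tau=\Pi/(1+a\tau^2)$, this takes $2N+1$ products in total.

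Given $(\Pi,y)$, let $\nu$ be the minimum of the output law and the posterior. The measure $\nu\otimes\nu$ is dominated by both product laws. By Jensen's inequality, its expected mass is at least $(1-\varepsilon)^2=4\gamma$. Together with (9), this gives
$$
\mathbb P_{\text{rank }n+r}(\hat Z\in I_r)\ge2\gamma .
$$

Set $h=\lceil1/\gamma\rceil$, $r_1=\lceil16/\gamma\rceil$ and $r_{i+1}=\lceil9/\gamma\rceil r_i$ for $i<h$. These integers depend only on $\varepsilon$, and the intervals $I_{r_i}$ are disjoint.

If $n<4r_h$, then $\mathcal K$ is bounded in terms of $\varepsilon$, and the claim holds for small enough $c_\varepsilon$. Otherwise, some interval $I_{r_i}$ contains $\hat Z$ with probability at most $\gamma$ when the rank is $n$. The laws of $\hat Z$ under ranks $n$ and $n+r_i$ are then at total variation distance at least $\gamma$. Lemma 3 implies
$$
2N+1\ge n\min\big(\tfrac14,\ \gamma^2/r_h^2\big).
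$$
Since $n\ge\mathcal K/3$, this proves $N_\varepsilon\ge c_\varepsilon\mathcal K-1$. ∎
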